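# The VC Dimension of Wide Neural Networks: Sharp Constants for Memorizing Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vapnik–Chervonenkis (VC) dimension of a neural network is the largest number of inputs on which it can memorize every binary labeling. For threshold and ReLU activations its order of growth is well understood, but the known upper and lower bounds differ by constant factors, already with one hidden layer. We determine the leading term for fully connected networks whose widths all diverge.

For one hidden layer of $N$ neurons in dimension $d$, we prove that the VC dimension is $(1+o(1))Nd\log_2N$. This holds for every piecewise polynomial activation with two different pieces, and needs no relation between $N$ and $d$. For ReLU networks of any fixed depth, with widths $N_0=d,N_1,\dots,N_L$, we prove that the VC dimension is
$$(1+o(1))\sum_{1\le \ell\le i\le L}N_{\ell-1}N_\ell\log_2N_i .$$
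For threshold networks, under a mild condition on the widths, the same formula holds with only the terms $i=\ell$, and it is attained on binary inputs.

## 1 Introduction

A neural network can memorize more binary labels than it has parameters. This has been known since the work of Maass [Maa94] and Sakurai [Sak93], and it distinguishes multilayer networks from linear classifiers. The excess is measured by the VC dimension, which also determines the distribution-free sample complexity of classification [AB99].

The standard upper bounds count the activation patterns that a network can produce on $n$ inputs [BH89, BMM98, BHLM19]. Such a count treats different patterns as if they gave different outputs. There is reason to expect a loss here, because the output neuron sees the last hidden layer only through the sign of one linear combination. The known constructions do fall short of the count by constant factors. This leaves three questions.

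- **Q1.** How many labels per weight can one hidden layer memorize? Is the counting bound attained?
- **Q2.** Does the answer depend on the activation function, or on the relative size of width and dimension?
- **Q3.** In a deep network, how much does each weight store as a function of its layer? Can all layers reach their limits simultaneously?

We answer these questions for fully connected networks with large widths.

**One hidden layer.** Each weight stores $(1+o(1))\log_2N$ labels, so the counting bound is attained. The constant is the same for threshold units, ReLUs and their powers. The width may be arbitrarily large or small compared with the dimension.

**Deep ReLU networks.** A weight entering layer $\ell$ stores $(1+o(1))\log_2(N_\ell N_{\ell+1}\cdots N_L)$ labels, simultaneously for all $\ell$.

**Deep threshold networks.** A weight entering layer $\ell$ stores $(1+o(1))\log_2N_\ell$ labels. Later layers add nothing to it at leading order.

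The lower bounds store information in the *order* of the weights that leave one input coordinate. To read this order, we split the neurons into groups whose outputs cancel exactly whenever the group lies in one polynomial piece of the activation. An input then sees only the groups that straddle a breakpoint. In a ReLU network, small perturbations of the same weights carry further information, which later layers decode.

Section 2 explains the mechanism on an example. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 collects standard tools. The upper bounds are proved in Section 6, and the lower bounds in Sections 7 and 8.

## 2 An illustration

Take $N=2^r$ threshold neurons, and give them distinct *names* $\xi_k\in\{-1,+1\}^r$. Place them at *positions* $\theta_1,\dots,\theta_N$ forming a permutation of $1,\dots,N$. For $v\le N$ and $i\le r$,
$$\sum_{k=1}^N\mathbf 1\{v+\xi_{k,i}/2-\theta_k>0\}=v-1+\mathbf 1\{\xi_{k(v),i}=1\},$$
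where $k(v)$ is the neuron at position $v$. Apart from the known term $v-1$, the query $(v,i)$ reads one bit of the name found at position $v$. These $N\log_2N$ queries recover the permutation.

The positions are the weights attached to a single input coordinate. A different permutation can be attached to nearly every coordinate, which suggests a capacity of $Nd\log_2N$.

Three obstacles separate this example from a theorem.

1. Not every labeling occurs, since no name can be used twice.
2. The names occupy $\log_2N$ input coordinates, which may exceed $d$.
3. For ReLU, all neurons at positions below $v$ contribute terms that depend on their names. These terms hide the desired bit.

Sections 7.1, 7.2 and 7.3 remove these obstacles in turn.

## 3 Main results

### 3.1 Notations

All logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $e_j$ is the $j$-th standard basis vector. The letter $C$ denotes a constant that depends at most on the activation, and may differ between occurrences. Error terms are expressed through
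$$\delta(\kappa):=\sqrt{\frac{\log\log\kappa}{\log\kappa}} .$$

### 3.2 Definitions and assumptions

Let $\mathbf N=(N_0,\dots,N_L)$, with $N_0=d$. A fully connected network with activation $\sigma$ computes
$$h^0=x,\qquad h^\ell=\sigma(A^\ell h^{\ell-1}+b^\ell)\in\mathbb R^{N_\ell},\qquad f(x)=\langle a,h^L\rangle+a_0,$$
with unrestricted real parameters. Points $x_1,\dots,x_n$ are *shattered* if, for every $y\in\{0,1\}^n$, some choice of parameters gives $\mathbf 1\{f(x_i)>0\}=y_i$ for all $i$. We denote the largest size of a shattered set by $\mathrm{VC}_\sigma(\mathbf N)$, and put
$$\kappa:=\min_{0\le\ell\le L}N_\ell .$$

**Assumption 1.** There are finitely many breakpoints such that $\sigma$ is a polynomial on each of the complementary open intervals. These polynomials are not all the same.

Examples are the threshold $\mathbf 1\{t>0\}$, ReLU, leaky ReLU, hard tanh and $t_+^q$ for integers $q\ge1$.

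### 3.3 One hidden layer

**Theorem 1.** *Under Assumption 1, there is a constant $C$ such that the following hold.*

*(a) If $\kappa=\min(d,N)\ge C$, then*
$$\left|\frac{\mathrm{VC}_\sigma(d,N)}{Nd\log N}-1\right|\le C\delta(\kappa).$$

*(b) For every $d\ge3$ and $N\ge C$,*
$$\frac{d-2}{2}\,N(\log N-C\log\log N)\le \mathrm{VC}_\sigma(d,N)\le (d+1)N(\log N+C\log\log N).$$

**Remark 1.** Simulating each threshold unit by two ReLUs would lose a factor of two. Part (a) shows that this loss is avoidable. In our construction the neurons used only for cancellation are a vanishing fraction of the layer, for any fixed degree of the activation.

### 3.4 Several hidden layers

Define
$$V_{\rm ReLU}(\mathbf N):=\sum_{\ell=1}^LN_{\ell-1}N_\ell\sum_{i=\ell}^L\log N_i,\qquad V_{\rm thr}(\mathbf N):=\sum_{\ell=1}^LN_{\ell-1}N_\ell\log N_\ell .$$

**Theorem 2.** *Let $\sigma(t)=t_+$. There is an absolute constant $C$ such that, if $\kappa\ge C$ and $L\le\sqrt\kappa$, then*
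$$1-C\delta(\kappa)\le\frac{\mathrm{VC}_\sigma(\mathbf N)}{V_{\rm ReLU}(\mathbf N)}\le1+C\,\frac{\log L+\log\log\kappa}{\log\kappa}.\tag{1}$$

The ratio therefore tends to one whenever $\kappa\to\infty$ and $L=\kappa^{o(1)}$.

**Example: equal widths.** If all widths equal $N$ and $L=N^{o(1)}$, the network has $W\sim LN^2$ parameters, and
$$\mathrm{VC}_{\rm ReLU}\sim\frac{L(L+1)}2N^2\log N\sim\frac{L+1}4\,W\log W .$$

**Theorem 3.** *Let $\sigma(t)=\mathbf 1\{t>0\}$ and $N_{\max}=\max_{\ell\ge1}N_\ell$. Assume $\kappa\ge C$, $L\le\sqrt\kappa$ and $\kappa\ge(\log N_{\max})^5$. Then (1) holds with $V_{\rm thr}$ in place of $V_{\rm ReLU}$. The lower bound is attained by a subset of $\{0,1\}^d$.*

**Remark 2.** The terms $i>\ell$ in $V_{\rm ReLU}$ are obtained by bit extraction, a technique due to [BMM98]. Two further ingredients are needed at fixed depth. One is to obtain the terms $i=\ell$ with constant one. The other is to make the same weights serve both purposes, without spending a layer to separate the two kinds of information.

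## 4 Related work

Regarding **Q1**, counting arguments in the style of Cover [Cov65] give upper bounds of order $Nd\log N$ for one layer of threshold units [BH89, MD89]. Baum [Bau88] memorized about $Nd$ points in general position. Maass [Maa94] showed that a logarithmic factor is needed for deeper networks on binary inputs. Sakurai [Sak93] proved the same for one hidden layer on real inputs, when $d$ is large compared with $\log N$; see also [AB99, Chapter 6]. To our knowledge, a factor of two remained between his lower and upper bounds. For threshold circuits with unrestricted wiring, Lupanov [Lup73] obtained the sharp asymptotics of the size needed to compute all Boolean functions.

Regarding **Q2**, Csikós, Mustafa and Kupavskii [CMK19] proved that unions of $N$ halfspaces have VC dimension of order $Nd\log N$ for every $d\ge4$. Their argument builds on the rectangle constructions of Pach and Tardos [PT13]. Our Lemma 3 is also a multiscale rectangle construction, and its invariant is the defining property of two-dimensional nets in discrepancy theory [Nie87]. We use a large base, and unions of intervals as one side of each rectangle, to recover almost all of the entropy of such a net.

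Regarding **Q3**, the closest results are [BMM98] and [BHLM19]. The latter proves an upper bound $O(WL\log W)$ for ReLU networks. It also constructs architectures with VC dimension $\Omega(WL\log(W/L))$, with a small constant. Our upper bounds follow their layer-by-layer argument, keeping the contribution of each layer separate. The new part of Theorem 2 is the lower bound, which matches this count for each sufficiently wide architecture.

One step of our proof interpolates real values by perturbing the weights while the activation pattern stays fixed. This is interpolation in the neural tangent regime, established for generic data in [BELM20] (approximately) and [MZ22] (exactly). We choose the inputs, and can make the relevant linear system triangular.

Other notions of capacity restrict the inputs. Memorization of arbitrary separated points is studied in [Ver20, VYS22, YY26]. For random patterns and labels, see the replica predictions of [MZ95, ZP21] and the bounds of [Sto23]. These works do not determine the leading constant of the VC dimension.

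## 5 Technical background

We use the following form of Warren's bound [AB99, Theorem 8.3].

**Lemma 1.** *Let $p_1,\dots,p_r$ be real polynomials of degree at most $D$ in $P$ variables, where $D\ge1$ and $r\ge P$. Then the vector $(\mathbf 1\{p_i>0\})_{i\le r}$ takes at most $2(2erD/P)^P$ values.*

We also use Hall's theorem: a finite family of sets has distinct representatives if every $s$ of its members together contain at least $s$ elements.

Finally, let $\tau(s)=\min(2s,2-2s)$ be the tent map on $[0,1]$, whose iterates are a standard tool for ReLU networks [Tel16]. The iterate $\tau^p$ vanishes at zero and is affine between consecutive multiples of $2^{-p}$. Hence there are coefficients $\alpha_{p,v}$, with $\alpha_{0,0}=1$, such that
$$\tau^p(s)=\sum_{v=0}^{2^p-1}\alpha_{p,v}(s-v2^{-p})_+,\qquad s\in[0,1].\tag{2}$$
The inverse branches of $\tau$ map $(0,1)$ into $(0,1/2)$ and $(1/2,1)$. Composing them shows that, for any bits $y_0,\dots,y_{t-1}$, there is $s\in(0,1)$ with
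$$\mathbf 1\{\tau^p(s)>1/2\}=y_p,\qquad 0\le p<t.\tag{3}$$

## 6 Counting sign patterns: Proof of the upper bounds

Put $N_{L+1}=1$ and $W_\ell=(N_{\ell-1}+1)N_\ell$. For Theorems 1 and 2 let $P_i=W_1+\dots+W_i$. For Theorem 3 let $P_i=W_i$. In all cases $P_{L+1}\le2P_L$. Define
$$V'=\sum_{i=1}^LP_i\log N_i,\qquad \nu=\min_{1\le i\le L}N_i .$$
In Theorem 1 we have $V'=(d+1)N\log N$. In all three theorems, $V'$ is at most $1+1/\kappa$ times the claimed leading term.

Suppose that $n$ points are shattered. We may assume $n\ge V'$, so that $n\ge P_i$ for every $i$. We refine a partition of the parameter space one layer at a time, using Lemma 1.

- For ReLU, fix the signs of all preactivations in layers below $i$, on all $n$ points. The $nN_i$ preactivations of layer $i$ are then polynomials of degree at most $i$ in $P_i$ variables.
- For thresholds, fixing the same signs fixes the outputs of layer $i-1$. The preactivations of layer $i$ are then linear in its own $P_i$ parameters.
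- For Theorem 1, first compare every hidden preactivation with every breakpoint, in both directions. This involves at most $CnN$ affine functions of $P_1$ variables. On each resulting cell, the $n$ outputs are polynomials of bounded degree in $P_2$ variables.

In each case,
$$2^n\le\prod_{i=1}^{L+1}\Big(\frac{CLnN_i}{P_i}\Big)^{P_i}.$$
Let $S=\sum_{i\le L+1}P_i$, so that $S\le3V'/\log\nu$. Since $\sum_iP_i\log(S/P_i)\le S\log(L+1)$, taking logarithms gives
$$n\le V'+S\log(CL^2n/S).$$
Set $u=n/S$ and $v=V'/S\ge(\log\nu)/3$. The inequality $u\le v+\log(CL^2u)$ first implies $u\le CLv$, and then $u\le v+\log(CL^3v)$. Therefore
$$n\le V'\Big(1+C\,\frac{\log L+\log\log\nu}{\log\nu}\Big).$$
As $\nu\ge\kappa$, all the upper bounds follow. ∎

## 7 Storing labels in one layer: Proof of Theorem 1

### 7.1 Reading a permutation by independent tests

Let $B=2^\beta$, with $\beta\ge1$ an integer. A *$B$-switch with $T$ tests* is a list of $T$ pairs $(v,S)$, where $v\in[B]$ and $S\subseteq[B]$, with the following property. As $\pi$ ranges over the permutations of $[B]$, the answers $\mathbf 1\{\pi(v)\in S\}$ take all $2^T$ joint values.

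The single pair $(1,\{1\})$ is a $2$-switch. For large $B$, almost all of the $\log B!$ bits of a permutation can be used.

**Lemma 2.** *For $\beta\ge C$, there is a $B$-switch with $T\ge B(\beta-C\log\beta)$ tests.*

*Proof.* Let $\Delta$ be the power of two in $[4\beta^2,8\beta^2)$, and let $B'=\lfloor(1-1/\beta)B\rfloor$. Independently for each $v\in[B']$, draw a uniformly random partition of $[B]$ into classes of size $\Delta$.

Fix a set $U\subseteq[B]$ of size $s\le B'$. The probability that a given partition has a class contained in $U$ is at most
$$B(s/B)^\Delta\le Be^{-\Delta/\beta}\le Be^{-4\beta}\le B^{-4}.$$
Hence the probability that, for some $s$, there are $s$ partitions each having a class inside a common set of size $s$ is at most
$$\sum_{s\ge1}\binom Bs^2B^{-4s}\le\sum_{s\ge1}B^{-2s}<1 .$$
Fix partitions for which this does not happen. Whichever class we select from each partition, Hall's condition holds. Thus there is a permutation $\pi$ that sends every $v\in[B']$ into its selected class.

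Label the classes of each partition by the binary strings of length $\log(B/\Delta)$. Let $S_{v,i}$ be the union of those classes of partition $v$ whose label has $i$-th bit one. The pairs $(v,S_{v,i})$ form a switch, and their number is at least $B'(\beta-3-2\log\beta)$. ∎

### 7.2 A network of switches

Fix positive integers $M,m$, and let $N_\star=MB^m$. We call the integers $0,\dots,N_\star-1$ the *main names*, and the words in $[B]^m$ *addresses*. An *assignment* gives an address to each main name.

A *range test* is a pair $(u,A)$. Here $u$ is a word over $[B]$ of length between $1$ and $m$, and $A$ is a union of at most $B/2$ intervals of main names. Its answer is one if some name in $A$ has an address starting with $u$, and zero otherwise.

**Lemma 3.** *Given a $B$-switch with $T$ tests, there are $n_\star=mN_\star T/B$ range tests with the following property. Every vector of answers is produced by an assignment that uses each address exactly $M$ times.*

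*Proof.* For $0\le j\le m$, partition the main names into consecutive intervals of length $B^j$, called $j$-blocks.

Consider $0\le j<m$, a word $u\in[B]^j$ and a $(j+1)$-block $I$. Let $I_1,\dots,I_B$ be the $j$-blocks inside $I$. For every test $(v,S)$ of the switch, include the range test
$$\Big(uv,\ \bigcup_{s\in S}I_s\Big).\tag{4}$$
Its set of names consists of at most $B/2$ intervals. For each $j$ there are $N_\star/B$ pairs $(u,I)$, which gives the claimed total.

Given the desired answers, we construct the addresses one letter at a time. After $j$ steps we maintain this invariant: for every $u\in[B]^j$, each $j$-block contains exactly one name with prefix $u$. It holds trivially for $j=0$.

For a pair $(u,I)$ as above, let $k_s$ be the unique name in $I_s$ with prefix $u$. Choose a permutation $\pi$ that produces, on the switch, the answers prescribed for the tests (4). Give $k_{\pi(v)}$ the next letter $v$.

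Now $k_{\pi(v)}$ is the unique name in $I$ with prefix $uv$, so the invariant is preserved. The answer to (4) is $\mathbf 1\{\pi(v)\in S\}$, and later letters do not change it. Finally, there are $M$ blocks at level $m$, so each address is used $M$ times. ∎

### 7.3 Range tests by cancellation

Under Assumption 1, two adjacent pieces of $\sigma$ differ. Translating the argument of $\sigma$ or changing its sign does not change the class of networks. We may therefore assume that there are $z_0\in(0,1]$ and polynomials $\sigma_\pm$ of degree at most $q$ with
$$\sigma=\sigma_-\ \text{on }(-z_0,0),\qquad \sigma=\sigma_+\ \text{on }(0,z_0),\qquad \sigma_+>\sigma_-\ \text{on }(0,z_0).\tag{5}$$
ReLU and the threshold already satisfy (5), with $z_0=1$.

**Proposition 4.** *Assume (5), $N\ge C$ and $B\le N^{1/4}$, and fix a $B$-switch with $T$ tests. There are integers $\xi_k,a_k$ for $k\in[N]$, and polynomials $Q_1,\dots,Q_{n_\star}$ of degree at most $B$, where*
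$$n_\star\ge\frac{T}{B\beta}\,N(\log N-3\beta-C\log\log N),\tag{6}$$
*with the following property. For every $y\in\{0,1\}^{n_\star}$ there are positions $\theta_k\ge0$ such that*
$$\sum_{k=1}^Na_k\,\sigma\big(Q_i(\xi_k)-\theta_k\big)\quad\begin{cases}=0&\text{if }y_i=0,\\>0&\text{if }y_i=1.\end{cases}\tag{7}$$

*Proof.* We call $\xi_k$ the name of neuron $k$, and $a_k$ its weight.

**Step 1: Parameters.** Set
$$D=qB,\qquad E=\lceil(D+1)\log N\rceil+1,\qquad G=(D+1)(2E+1)\le CB^2\log N .$$
Let $m$ be the largest integer with $B^mG\log N\le N$. Our assumptions imply $m\ge1$. Put $M=\lfloor N/B^m\rfloor-G$ and $N_\star=MB^m$. Then
$$N\Big(1-\frac2{\log N}\Big)\le N_\star\le N-D-1,\qquad \log N-3\beta-C\log\log N\le m\beta\le\log N.\tag{8}$$
Take the range tests of Lemma 3. By (8), their number satisfies (6).

**Step 2: Balanced groups.** Call a set $\mathcal G$ of neurons *balanced* if $\sum_{k\in\mathcal G}a_kp(\xi_k)=0$ for every polynomial $p$ of degree at most $D$.

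For such a polynomial, Lagrange interpolation at $-1,\dots,-(D+1)$ gives
$$p(\xi)=\sum_{i=1}^{D+1}\lambda_i(\xi)p(-i),\qquad \lambda_i(\xi)=\prod_{i'\ne i}\frac{\xi+i'}{i'-i}=(-1)^{i-1}\binom{\xi+i-1}{i-1}\binom{\xi+D+1}{D+1-i}.$$
If $\xi$ is a main name, $\lambda_i(\xi)$ is an integer of absolute value at most $N^D$. For a set $X$ of main names, define
$$\mu_i(X)=-\sum_{\xi\in X}\lambda_i(\xi).$$
These are integers of absolute value less than $2^E$. Weight one at each name in $X$, together with total weight $\mu_i(X)$ at each name $-i$, is balanced.

We use the following neurons, none of which depends on $y$.

- For each main name, one *main neuron* with that name and weight one.
- For each address, a reserve of $2(D+1)E$ neurons. It contains one neuron of name $-i$ and weight $\pm2^e$ for each $i\in[D+1]$, each $0\le e<E$ and each sign.
- For each $i\in[D+1]$, one neuron of name $-i$ and weight $\mu_i(\{0,\dots,N_\star-1\})$.

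Their number is at most $(M+G)B^m\le N$. Any remaining neurons have name $-1$ and weight zero. Each reserve is balanced because its weights occur in opposite pairs. Hence the set of all neurons is balanced.

Given $y$, take the assignment from Lemma 3. Let $X_w$ be the set of names with address $w$. By binary expansion, we can select neurons from the reserve of $w$ whose total weight at each name $-i$ is $\mu_i(X_w)$. Together with the main neurons of $X_w$, they form a balanced group $\mathcal G_w$.

Let $\mathcal G_\infty$ consist of all other neurons. It is balanced, being the complement of disjoint balanced sets within a balanced set.

**Step 3: Positions and queries.** Let $H=(4N)^B$, and let $\varepsilon$ be the largest power of two not exceeding $z_0/(8H)$. For a word $u$, set
$$\theta(u)=\sum_{i=1}^{|u|}u_i\varepsilon^{2i}.$$
Place all neurons of $\mathcal G_w$ at position $\theta(w)$, and all neurons of $\mathcal G_\infty$ at position $\varepsilon$.

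For a range test $(u,A)$, define $\psi_A(\xi)=-\prod_c(2\xi-c)$. The product runs over the odd integers $c$ such that exactly one of $(c-1)/2$ and $(c+1)/2$ belongs to $A$. This polynomial has even degree at most $B$. It is positive on $A$ and negative at every other integer. On the names of our neurons, $1\le|\psi_A|\le H$.

With $j=|u|$, associate to the test the polynomial
$$Q(\xi)=\theta(u)+\varepsilon^{2j+1}\psi_A(\xi).\tag{9}$$

**Step 4: Evaluation.** Every word has $0\le\theta(u)\le2B\varepsilon^2\le\varepsilon/4$. On the names, the second term of (9) has absolute value at most $\varepsilon/8$. All preactivations $Q(\xi_k)-\theta_k$ therefore lie in $(-z_0,z_0)$.

The polynomials $\xi\mapsto\sigma_\pm(Q(\xi)-\theta)$ have degree at most $D$. Consequently, a balanced group at a common position contributes zero to (7) if its preactivations are all positive or all negative. This applies to $\mathcal G_\infty$, where they are all negative.

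Suppose that the address $w$ does not start with $u$, and that the first difference is at letter $i\le j$. Then
$$|\theta(u)-\theta(w)|\ge\varepsilon^{2i}-2B\varepsilon^{2i+2}\ge\varepsilon^{2j}/2>H\varepsilon^{2j+1}.$$
All preactivations in $\mathcal G_w$ have the same strict sign, so this group contributes zero.

Suppose instead that $w$ starts with $u$. Then
$$|\theta(u)-\theta(w)|\le2B\varepsilon^{2j+2}<\varepsilon^{2j+1}.$$
A preactivation in $\mathcal G_w$ is now positive if the name belongs to $A$, and negative otherwise. Subtract the vanishing sum $\sum_{k\in\mathcal G_w}a_k\sigma_-(Q(\xi_k)-\theta(w))$. The contribution of the group becomes
$$\sum_{\xi\in X_w\cap A}(\sigma_+-\sigma_-)\big(Q(\xi)-\theta(w)\big).$$
Each term is positive by (5). The total is thus positive if the range test has answer one, and zero otherwise. ∎

### 7.4 Using all input coordinates

Suppose $d\ge B+1$, and write $\mathbb R^d=\mathbb R^{d-B-1}\times\mathbb R^{B+1}$. Let $\mathrm{coef}(Q)$ be the coefficient vector of $Q$, and put $e_0=0$. Consider the points
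$$x_{j,i}=(e_j,\mathrm{coef}(Q_i)),\qquad 0\le j\le d-B-1,\quad i\in[n_\star].$$

Given labels for these points, apply Proposition 4 separately for each $j$, obtaining positions $\theta_{kj}$. Give neuron $k$ the bias $-\theta_{k0}$ and the input weights
$$\big((\theta_{k0}-\theta_{kj})_{j\ge1},\ 1,\xi_k,\dots,\xi_k^B\big).$$
Its preactivation at $x_{j,i}$ is $Q_i(\xi_k)-\theta_{kj}$. With output weights $a_k$ and zero output bias, all labels are correct. Therefore
$$\mathrm{VC}_\sigma(d,N)\ge(d-B)\,n_\star .$$

Taking $B=2$ and $T=1$ proves part (b). For part (a), write $\delta=\delta(\kappa)$ and choose
$$\beta=\lceil\delta\log\kappa\rceil,\qquad B=2^\beta\le2\kappa^\delta.\tag{10}$$
Then $(\log\beta)/\beta\le C\delta$. Lemma 2 and (6) give
$$n_\star\ge(1-C\delta)N\log N\qquad\text{for every }N\ge\kappa/2.\tag{11}$$
Since $B/d\le\delta$ for large $\kappa$, part (a) follows. ∎

## 8 Superposing layers: Proof of Theorems 2 and 3

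### 8.1 Storing real numbers in the same weights

For ReLU, the positions in Proposition 4 can be perturbed to store almost $N$ real numbers in addition to the labels. A *query* is now a pair $(Q,c)$, with $\deg Q\le B$ and $c\in\mathbb R$. Its *response* is
$$c+\sum_{k=1}^Na_k\big(Q(\xi_k)-\theta_k\big)_+ .$$

**Lemma 5.** *In the setting of Proposition 4 with $\sigma(t)=t_+$, there are fixed names, fixed weights, $n_\star$ digital queries and $N_\star\ge N(1-2/\log N)$ analog queries with the following property. For any labels of the digital queries and any targets $\zeta_1,\dots,\zeta_{N_\star}\in[0,1]$, there are positions $\theta_k\ge0$ such that:*

1. *a digital query has response at most $0$ if its label is zero, and at least $1$ if its label is one;*
2. *the $r$-th analog query has response $\zeta_r$.*

*Proof.* For each labeling, fix the positions constructed in Proposition 4. Let $\gamma>0$ be the smallest positive value of (7) over these finitely many choices. Put $\eta=\gamma/(11N^2)$.

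Rank the main neurons by position, breaking ties arbitrarily. Each address is used exactly $M$ times, so the sorted positions $\bar\theta_1\le\dots\le\bar\theta_{N_\star}$ do not depend on the labeling. With $\zeta_0=0$, move the neuron of rank $r$ to
$$\bar\theta_r+\eta(4r+\zeta_{r-1}-\zeta_r).$$

For the $r$-th analog query, use the constant polynomial $Q=\bar\theta_r+\eta(4r+2)$. The main neuron of rank $r'$ then has preactivation
$$\bar\theta_r-\bar\theta_{r'}+\eta\big(4(r-r')+2+\zeta_{r'}-\zeta_{r'-1}\big).$$
This is positive for $r'\le r$ and negative for $r'>r$. In the sum over $r'\le r$, the targets telescope to $\eta\zeta_r$.

The other neurons of $\mathcal G_w$ have total weight $-M$, and contribute $-M(Q-\theta(w))_+$. The group $\mathcal G_\infty$ has total weight zero and contributes nothing. The weighted sum over all neurons is therefore $\omega_r+\eta\zeta_r$, where $\omega_r$ depends neither on the labels nor on the targets.

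Divide all weights $a_k$ by $\eta$, and give the $r$-th analog query the offset $c=-\omega_r/\eta$. This proves the second property.

Before this rescaling, the perturbation changes each sum (7) by at most $\eta N(4N+1)\le5\eta N^2$. Take $(Q_i,-5N^2)$ as the digital queries. Their responses are at most zero for label zero. For label one they are at least $\gamma/\eta-10N^2\ge1$. ∎

### 8.2 Proof of Theorem 2

Choose $B$ as in (10), and put
$$R=L(B+7),\qquad t_\ell=\lfloor\log(N_\ell/\log\kappa)\rfloor-1,\qquad t_{>\ell}=\sum_{i=\ell+1}^Lt_i .$$

**Step 1: Allocation of neurons.** Divide hidden layer $\ell$ into three parts:

- $R$ *relay* neurons;
- *decoder* neurons indexed by $(p,v)$, where $0\le p\le t_\ell$ and $0\le v<2^p$;
- the remaining $K_\ell$ *memory* neurons.

There are at most $N_\ell/\log\kappa$ decoders. The input consists of $R$ *control* coordinates and a vector $z^0$ of dimension $K_0=d-R$. Since $L\le\sqrt\kappa$,
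$$K_\ell\ge(1-C\delta)N_\ell,\qquad t_\ell\ge(1-C\delta)\log N_\ell.\tag{12}$$

For each $\ell\in[L]$, the control coordinates specify a polynomial $Q_\ell$ of degree at most $B$, a polynomial $U_\ell$ of degree at most $2$, a number $c_\ell$, and a pair $(p_\ell,p_\ell^2)$.

The relays copy the control coordinates through the network, after adding a constant that makes them positive on our finite sample. Every preactivation, and the output, can therefore use any affine function of them.

**Step 2: The network.** Apply Lemma 5 with $N=K_\ell$. This gives names $\xi^\ell_k$, weights $a^\ell_k$ and the queries of layer $\ell$. Let $s_0=0$. Define the memory outputs $z^\ell_k$, the decoder outputs $g^\ell_{p,v}$ and the signal $s_\ell$ by
$$\begin{aligned}
z^\ell_k&=\Big(Q_\ell(\xi^\ell_k)+U_\ell(k)-\sum_{j=1}^{K_{\ell-1}}\theta^\ell_{kj}z^{\ell-1}_j\Big)_+,\\
g^\ell_{p,v}&=\big(s_{\ell-1}-v2^{-p}-\Lambda(p-p_\ell)^2\big)_+,\\
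s_\ell&=c_\ell+\sum_ka^\ell_kz^\ell_k+\sum_{p,v}\alpha_{p,v}g^\ell_{p,v}.
\end{aligned}\tag{13}$$
The output is $f=s_L-1/2$. The numbers $\theta^\ell_{kj}\ge0$ and $\Lambda>0$ are chosen below. Each signal is an affine function of the outputs of its layer, so (13) defines a network with the prescribed architecture.

**Step 3: The sample.** A sample point is indexed by a layer $\ell$, a column $j\in[K_{\ell-1}]$, a query of layer $\ell$, and an integer $p$. We take $p=0$ for a digital query, and $0\le p<t_{>\ell}$ for an analog query. Its coordinates are as follows.

- The pair $(Q_\ell,c_\ell)$ is the query. All other $Q_i,c_i$ are zero.
- If $\ell=1$, then $z^0=e_j$. If $\ell\ge2$, then $z^0=0$ and $U_{\ell-1}(k)=1-(k-j)^2$. All unspecified $U_i$ are zero.
- For $i\le\ell$, set $p_i=-1$. For $i>\ell$, fix integers $0\le p_i\le t_i$ whose sum is $p$.

These points do not depend on the labels. By (11), (12) and Lemma 5, their number is at least
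$$(1-C\delta)\sum_{\ell=1}^LK_{\ell-1}K_\ell(\log K_\ell+t_{>\ell})\ge(1-C\delta)V_{\rm ReLU}(\mathbf N).$$

**Step 4: Fitting the labels.** Fix a labeling of the sample. For each $\ell$, $j$ and analog query, use (3) to encode its $t_{>\ell}$ labels in one target in $(0,1)$. For each $(\ell,j)$, choose the column $(\theta^\ell_{kj})_k$ by Lemma 5, using these targets and the labels of the digital queries.

Consider a sample point with indices $\ell,j$. Positions and memory outputs are nonnegative. Hence $z^i=0$ for every $i\ge1$ with $Q_i=U_i=0$. It follows that $z^{\ell-1}=e_j$, and that $z^i=0$ for $i\notin\{\ell-1,\ell\}$.

Suppose first that all decoders whose index $p$ differs from $p_i$ are set to zero. The signals then take finitely many values on the sample, and these values do not depend on $\Lambda$. Choose $\Lambda$ larger than all of them. By induction on the layer, those decoders really do vanish in (13). In particular, all decoders in layers $i\le\ell$ vanish.

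Thus $s_\ell$ is the response of column $j$ to the query. There are two cases.

- For a digital query, every later layer applies $s\mapsto s_+$. This preserves the side of $1/2$ on which the response lies.
- For an analog query, $s_\ell$ is the stored target. By (2), layer $i>\ell$ applies $\tau^{p_i}$. Hence $s_L=\tau^p(s_\ell)$.

In both cases $\mathbf 1\{f>0\}$ is the prescribed label. The sample is shattered. ∎

### 8.3 Proof of Theorem 3

We use the same layout with threshold units. We apply Proposition 4 directly, so there are only digital queries, and $c_\ell=0$. Since $\sigma_+-\sigma_-=1$, each sum (7) is zero or a positive integer.

Each layer has a single decoder. Replace (13) by
$$\begin{aligned}
z^\ell_k&=\sigma\Big(Q_\ell(\xi^\ell_k)+U_\ell(k)-\sum_j\theta^\ell_{kj}z^{\ell-1}_j\Big),\\
g^\ell&=\sigma(s_{\ell-1}-\Lambda p_\ell^2),\qquad s_\ell=\sum_ka^\ell_kz^\ell_k+g^\ell .
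\end{aligned}$$
We have $\sigma(t)=0$ for $t\le0$, and $\sigma(1-(k-j)^2)=\mathbf 1\{k=j\}$. So, exactly as in Step 4, $s_\ell$ is the response to the query. Later layers pass on its label.

It remains to relay the control coordinates through binary neurons. By (9), the coefficients of $Q_\ell$ are integer multiples of $\varepsilon^{2m+1}$ with absolute value at most one. Here $m\le\log N_{\max}$ and $\log(1/\varepsilon)\le CB\log N_{\max}$. The other control coordinates are integers of absolute value at most $N_{\max}^2$.

Each control coordinate is therefore an affine function of $CB(\log N_{\max})^2$ bits. We supply these bits as inputs and copy each with one threshold unit per layer. The number of relays is at most
$$CLB^2(\log N_{\max})^2\le C\kappa^{1/2+2\delta+2/5}\le\delta\kappa$$
for large $\kappa$. Thus $K_\ell\ge(1-C\delta)N_\ell$ still holds.

All inputs are now binary. By (11), the number of shattered points is at least $(1-C\delta)V_{\rm thr}(\mathbf N)$. ∎

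## 9 Conclusions

For wide networks, counting activation patterns gives the correct leading term of the VC dimension. One hidden layer stores $\log_2N$ labels per weight for every activation satisfying Assumption 1. In a ReLU network, each later layer adds the logarithm of its width to the capacity of every earlier weight.

The shattered sets are specially arranged and use widely separated numerical scales. The results concern worst-case capacity, and make no claim about margins or about training by gradient descent.

Two regimes remain open. In fixed dimension, Theorem 1(b) gives the order of growth for $d\ge3$, but not the leading constant. When the depth is a fixed power of the width, at most its square root, Theorem 2 determines the VC dimension only up to a constant factor.

## References

[AB99] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

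[Bau88] E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.

[BELM20] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

[BH89] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.

[BHLM19] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[BMM98] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[CMK19] M. Csikós, N. H. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

[Cov65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

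[Lup73] O. B. Lupanov. On the synthesis of circuits from threshold elements. *Problemy Kibernetiki*, 1973.

[Maa94] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.

[MD89] G. J. Mitchison and R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics*, 1989.

[MZ95] R. Monasson and R. Zecchina. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. *Physical Review Letters*, 1995.

[MZ22] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.

[Nie87] H. Niederreiter. Point sets and sequences with small discrepancy. *Monatshefte für Mathematik*, 1987.

[PT13] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 2013.

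[Sak93] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.

[Sto23] M. Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer – RDT based upper bounds. arXiv:2312.08244.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[Ver20] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM Journal on Mathematics of Data Science*, 2020.

[VYS22] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[YY26] X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

[ZP21] J. A. Zavatone-Veth and C. Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. arXiv:2007.11136.
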